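# Isotropy Replaces Mixing: Inference on the Wavelet Variance of Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual limit theorems for the wavelet variance assume mixing or square-summable covariances. We show that neither is needed for a non-affine Gaussian field on $\mathbb R^D$, $D\ge2$, with stationary isotropic increments, sampled on a growing cube of the integer lattice. For every such field and every finite set of scales, the standard estimator and regular M-estimators are jointly asymptotically normal, at a rate which depends on the field. We construct a covariance estimator which adapts to this rate. It yields confidence regions and an isotropy test with exact asymptotic level at each such field. The same results hold for the empirical variogram of stationary isotropic Gaussian fields in dimensions two and three. When the field and the scale vary with the sample size, and the scale is small relative to the window, we give a necessary and sufficient condition for the asymptotic normality of the standard estimator. The joint limit theorem for that estimator also extends to a class of isotropic shot-noise fields.

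**Keywords and phrases:** Long-Range Dependence, Aliasing, Joint Normality, M-Estimation, Isotropy Test, Variogram.

## 1. Introduction

The Wavelet Variance (WV) splits the variability of a time series or an image into contributions from dyadic scales (Percival, 1995; Mondal and Percival, 2012b). It is used to describe textures and terrain, to test isotropy (Thon et al., 2015) and to fit models through the Generalized Method of Wavelet Moments (GMWM) of Guerrier et al. (2013). Inference in these problems rests on the joint normality of the estimated WV vector, which Guerrier and Molinari (2016) study for M-estimators on multidimensional lattices.

Their results assume weak dependence. This can hardly be checked from a single image, and it excludes natural models. For example, a random wave has a preferred wavelength but no preferred direction, and its covariances are not square-summable even after wavelet filtering. In their Remark 3.3, Guerrier and Molinari observe that their mixing condition becomes harder to defend as the dimension grows, and they suggest that isotropy might help.

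The goal of this paper is to show that, for Gaussian fields in dimension $D\ge2$, isotropy makes such conditions unnecessary. We obtain the following results:

- For every non-affine Gaussian field with stationary isotropic increments, the estimated WV vector at any finite set of scales is asymptotically normal. No decay of covariances is assumed and a spectral density need not exist.
- The vector can be studentized although its rate of convergence is unknown. This gives an isotropy test whose asymptotic level is exact at every non-affine isotropic Gaussian field.
- For arbitrary sequences of such fields, and scales small relative to the window, there is exactly one obstruction to the normality of the standard estimator. It is leakage from wavelengths of the order of the window or longer.

The mechanism is geometric. A sum of squares of Gaussian variables fails to be normal only if a few frequencies carry a fixed share of its variance, and isotropy spreads every frequency over a sphere. For integrals of an isotropic field, this effect was identified by Maini and Nourdin (2024). Three further difficulties arise here. Sampling folds the spheres onto a torus, where arbitrarily many of them can cross at one frequency. Wavelet coefficients are not themselves isotropic. Finally, contrasts between scales could cancel on the support of the spectrum.

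Section 2 gives the definitions. Section 3 states the results, compares them with earlier work and applies them to tests and to the GMWM. Section 4 gives examples which show the role of the assumptions, and Section 5 concludes. The proofs are in Appendix A.

## 2. Wavelet Variance of Isotropic Random Fields

Let $(X_x)_{x\in\mathbb R^D}$, $D\ge2$, have zero-mean, stationary and isotropic increments. By this we mean that

$$\tfrac12\mathbb E(X_{x+y}-X_x)^2=\tau^2\,1_{\{y\ne0\}}+b|y|^2+\int(1-\cos\lambda\cdot y)\,\mu(d\lambda), \tag{2.1}$$

where $\tau^2,b\ge0$ and $\mu$ is a rotation-invariant measure on $\mathbb R^D\setminus\{0\}$ with $\int\min(1,|\lambda|^2)\,d\mu<\infty$. This is the general continuous isotropic variogram (Yaglom, 1987) plus a nugget effect. Stationary fields correspond to $b=0$ and $\mu$ finite. We use the following notation:

- $\mathcal K=\{1,\dots,K\}^D$: the sites at which wavelet coefficients are available. We put $N=K^D$ and $w(k)=\prod_d(1-|k_d|/K)_+$.
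- $\ell$: the uniform probability on $[-\pi,\pi]^D$. We put $\mu^*=\mu+\tau^2\ell$.
- $(h_{j,l})_{l\in\mathbb Z^D}$: a finitely supported real filter with zero sum and transfer function $H_j(\lambda)=\sum_lh_{j,l}e^{-\mathrm il\cdot\lambda}$.
- $W_{j,k}=\sum_lh_{j,l}X_{k-l}$: the filtered field, with variance $\nu_j^2$. For $J$ filters we put $\boldsymbol\nu=(\nu_1^2,\dots,\nu_J^2)^T$.

If $b=0$, or if the filters annihilate affine functions, then

$$c_{jj'}(k)\equiv\operatorname{cov}(W_{j,k},W_{j',0})=\int e^{\mathrm ik\cdot\lambda}H_j\overline{H_{j'}}\,d\mu^*. \tag{2.2}$$

**Example 2.1.** For a scale $j=(j_1,\dots,j_D)$, let $h_j$ be the tensor product of the maximal-overlap Daubechies wavelet filters of levels $j_1,\dots,j_D$, the Haar filter being the simplest case. Then $\nu_j^2$ is the WV.

**Example 2.2.** For nonzero lags $k_1,\dots,k_J\in\mathbb Z^D$ which are distinct up to sign, let $W_{j,k}=(X_k-X_{k-k_j})/\sqrt2$. Then $\nu_j^2$ is the variogram (2.1) at lag $k_j$.

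The standard estimator is $\tilde\nu_j^2=N^{-1}\sum_{k\in\mathcal K}W_{j,k}^2$. Following Guerrier and Molinari (2016), an M-estimator $\hat\nu_j^2$ is a solution of

$$\sum_{k\in\mathcal K}\psi(W_{j,k}/\hat\nu_j)=0. \tag{2.3}$$

The choice $\psi(r)=r^2-1$ gives $\tilde\nu_j^2$, and bounded functions give robust estimators.

## 3. M-Estimation without Mixing

Let $Z$ denote a standard normal variable. We consider the following conditions:

**(C1)** The field $X$ is Gaussian and satisfies (2.1) with $D\ge2$ and $\mu^*\neq0$.

**(C2)** The functions $|H_1|^2,\dots,|H_J|^2$ are linearly independent. For some integer $p\ge1$ and some $\epsilon\in(0,1/2]$, we have $H_j(\lambda)=O(|\lambda|^p)$ and
$$\int_{|\lambda|\le1}|\lambda|^{2p-D/2-\epsilon}\,\mu(d\lambda)<\infty.$$
If $p=1$, then $b=0$.

**(C3)** The function $\psi$ is even and locally Lipschitz, with $|\psi'(r)|\le C(1+|r|)$, $\mathbb E\psi(Z)=0$ and $\mathbb E[\psi(Z)(Z^2-1)]=2$.

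The requirement $\mu^*\ne0$ only excludes affine fields. The last part of **(C3)** is a normalization, available whenever that expectation is nonzero. Hence **(C3)** covers the standard estimator, the Huber function and the Tukey function with the usual tuning constants.

**Remark 3.1.** *For the WV, Condition **(C2)** always holds.* We can take $p=D$ and $\epsilon=1/2$, since $(3D-1)/2\ge2$. Linear independence follows because the one-dimensional squared gains have distinct degrees. For the variogram, **(C2)** holds with $p=1$ and $\epsilon=1/2$ for every stationary field when $D\in\{2,3\}$.

Under these conditions (2.3) has a consistent sequence of roots (Lemma A.2), and $\hat{\boldsymbol\nu}$ denotes any such sequence. Let $\boldsymbol\Sigma_K$ be the covariance matrix of the vector $\mathbf U$ with elements

$$U_j=\frac{\nu_j^2}{N}\sum_{k\in\mathcal K}\psi(W_{j,k}/\nu_j).$$

For the standard estimator, $\mathbf U=\tilde{\boldsymbol\nu}-\boldsymbol\nu$. We write $d_{TV}$ for the total variation distance.

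**Theorem 3.1.** *Under Conditions **(C1)** to **(C3)**, there are constants $c,C>0$ such that the eigenvalues of $\boldsymbol\Sigma_K$ lie in $[cK^{-D},CK^{-(D-1)}]$ for all large $K$, and*

$$\boldsymbol\Sigma_K^{-1/2}(\hat{\boldsymbol\nu}-\boldsymbol\nu)\xrightarrow[K\to\infty]{\mathcal D}\mathcal N(\mathbf 0,\mathbf I_J).$$

*For the standard estimator we also have*

$$\sup_{\|\mathbf s\|=1}d_{TV}\big(\mathbf s^T\boldsymbol\Sigma_K^{-1/2}(\tilde{\boldsymbol\nu}-\boldsymbol\nu),Z\big)\le CK^{-\kappa},$$

*where $\kappa>0$ depends only on $D$, $\epsilon$ and the filters.*

The proof is in Appendix A.3. Both orders of magnitude occur, the first for white noise and the second for the random wave. An estimator of $\boldsymbol\Sigma_K$ must therefore find the rate from the data, and it must account for lags as long as the window.

To build one, let $\Delta=\lceil K/\log K\rceil$. For $e\in\{0,1\}^D$ let $\mathcal K_e=\prod_d\{1,\dots,K-e_d\Delta\}$ and $|e|=\sum_de_d$, and define

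$$d_{j,e}(\lambda)=\sum_{k\in\mathcal K_e}W_{j,k}e^{\mathrm ik\cdot\lambda},\qquad \hat V_{jj'}=\frac1{2N(2\Delta)^D}\sum_{e}(-1)^{|e|}\int|d_{j,e}|^2|d_{j',e}|^2\,d\ell.$$

Each integral can be computed by the fast Fourier transform and is of the type used by Percival (1995). The alternating sum removes a bias which persists under long-range dependence (see Example 4.1).

Next, let $\Gamma(r)=\mathbb E[\psi(Z)\psi(Z')]-2r^2$, where $Z,Z'$ are jointly standard normal with correlation $r$. This function vanishes for the standard estimator. With $\hat r_{jj'}(k)=(N\tilde\nu_j\tilde\nu_{j'})^{-1}\sum_{l,l+k\in\mathcal K}W_{j,l+k}W_{j',l}$, we define

$$\hat\Sigma_{jj'}=\frac1N\Big(2\hat V_{jj'}+\tilde\nu_j^2\tilde\nu_{j'}^2\sum_{|k|_\infty\le\log K}\Gamma\big(\hat r_{jj'}(k)\big)\Big). \tag{3.1}$$

**Theorem 3.2.** *Under Conditions **(C1)** to **(C3)**,* $\ \boldsymbol\Sigma_K^{-1/2}\hat{\boldsymbol\Sigma}\,\boldsymbol\Sigma_K^{-1/2}\xrightarrow{\mathcal P}\mathbf I_J$.

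The proof is in Appendix A.4. These two theorems concern a fixed field and fixed scales. They cannot hold uniformly over all isotropic fields, since a wave much longer than the window yields essentially one observation. The next theorem shows that, scale by scale, nothing else can go wrong. For a wavelet scale $j$, put

$$L=2^{\max_dj_d},\qquad s_j^2=\operatorname{var}(\tilde\nu_j^2),\qquad \nu_j^2[t]=\int_{|\lambda|\le t}|H_j|^2\,d\mu.$$

Let $\omega(T)=(\log T)^{-1/2}$ if $D=2$, and $\omega(T)=T^{-(D-2)/2}$ if $D\ge3$.

**Theorem 3.3.** *Fix a Daubechies wavelet. There is a constant $C$, depending only on this wavelet and on $D$, such that for every field satisfying **(C1)**, every scale $j$ and every $2\le T\le K/L$,*

$$d_{TV}\Big(\frac{\tilde\nu_j^2-\nu_j^2}{s_j},Z\Big)\le C\Big(\omega(T)+\frac{\nu_j^2[T/K]}{s_j}\Big). \tag{3.2}$$

*Now let the field and the scale depend on $K$, with $L/K\to0$. Then $(\tilde\nu_j^2-\nu_j^2)/s_j$ converges in distribution to $Z$ if and only if*

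$$\nu_j^2[T/K]/s_j\to0\quad\text{for every fixed }T. \tag{3.3}$$

*In that case, under **(C3)**, roots of (2.3) with $\hat\nu_j/\nu_j\xrightarrow{\mathcal P}1$ exist, and they satisfy $(\hat\nu_j^2-\nu_j^2)/\operatorname{var}(U_j)^{1/2}\xrightarrow{\mathcal D}Z$.*

Since the field may change with $K$, this theorem also covers infill sampling. It further allows the number of scales to diverge with no additional assumption on the field. The theorem and the following corollary are proved in Appendix A.5.

**Corollary 3.1.** *Fix a field satisfying **(C1)** and $0<\alpha<(3D-4)/(8D)$. Consider all Haar scales with $L\le K^\alpha$. Let $Y_j=(\tilde\nu_j^2-\nu_j^2)/s_j$ and let $(Z_j)$ be a centered Gaussian vector with the same covariance matrix as $(Y_j)$. Then*

$$\sup_x\Big|\mathbb P\big(\max_j|Y_j|\le x\big)-\mathbb P\big(\max_j|Z_j|\le x\big)\Big|\to0.$$

Some distributional assumption is necessary, because multiplying $X$ by an independent random constant preserves isotropy and destroys consistency. However, the phenomenon is not confined to Gaussian fields, as the next result shows (see Appendix A.6).

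**Proposition 3.1.** *Let $D\ge2$ and $X_x=\int g(x-y)\,(\Pi(dy)-dy)$, where $\Pi$ is a unit-rate Poisson process. Assume that $g\in L^2(\mathbb R^D)$ is radial and nonzero, and that $\sup_y\sum_{k\in\mathbb Z^D}g(k-y)^2<\infty$. Then, for any finite set of wavelet scales,*

$$\operatorname{cov}(\tilde{\boldsymbol\nu})^{-1/2}(\tilde{\boldsymbol\nu}-\boldsymbol\nu)\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\mathbf I_J).$$

### 3.1. Comparison with existing results

Earlier limit theorems fall into three settings:

**(S1)** *Mixing or summable dependence.* This is assumed by Serroukh et al. (2000), Guerrier and Molinari (2016) and Guerrier et al. (2022). It is also the setting of the isotropy test of Guan et al. (2004), on which Gierse and Fried (2026) build, and of the test of Baumhakel et al. (2026).

**(S2)** *Gaussian coefficients with square-summable covariances.* This is assumed by Percival (1995) and Mondal and Percival (2012a,b), in line with Breuer and Major (1983). Outside this setting, non-Gaussian limits occur (Dobrushin and Major, 1979).

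**(S3)** *Continuously observed isotropic fields.* Maini and Nourdin (2024) prove a central limit theorem for $\int\varphi(X_x)\,dx$ over suitable growing domains, where $X$ is continuous, stationary, isotropic and Gaussian. They replace summability by a low-frequency condition, of which **(C2)** is an analogue.

Setting **(S1)** allows anisotropic and general non-Gaussian fields, which we do not treat. Within the isotropic Gaussian class, Theorem 3.1 removes the dependence conditions of **(S1)** and **(S2)** entirely.

Setting **(S3)** is the closest to ours, and the idea that isotropy can produce Gaussian limits under long memory comes from there. That result concerns one function of an isotropic field, observed without aliasing and normalized by its true variance. It does not cover lattice data, directional filters, contrasts or studentization. Proposition 4.1 below shows that aliasing has a real effect on the problem.

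### 3.2. Isotropy tests and the GMWM

The following corollary is proved in Appendix A.6.

**Corollary 3.2.** *Assume **(C1)** to **(C3)**. Let $\phi$ be an $\mathbb R^m$-valued $C^2$ function near $\boldsymbol\nu$ whose derivative at $\boldsymbol\nu$ has rank $m$, and let $\hat{\mathbf G}=\phi'(\hat{\boldsymbol\nu})$. Then*

$$\big(\phi(\hat{\boldsymbol\nu})-\phi(\boldsymbol\nu)\big)^T\big(\hat{\mathbf G}\hat{\boldsymbol\Sigma}\hat{\mathbf G}^T\big)^{-1}\big(\phi(\hat{\boldsymbol\nu})-\phi(\boldsymbol\nu)\big)\xrightarrow{\mathcal D}\chi^2_m.$$

To test isotropy, take $\phi(\boldsymbol\nu)=\mathbf G\boldsymbol\nu$, where the rows of $\mathbf G$ are linearly independent contrasts that vanish under isotropy. Examples are $\nu^2_{(j_1,j_2)}-\nu^2_{(j_2,j_1)}$, the pairs compared by Thon et al. (2015), and differences of variograms at lags of equal length, as in Guan et al. (2004). We reject when $\mathbf G\hat{\boldsymbol\Sigma}\mathbf G^T$ is not positive definite, or when $(\mathbf G\hat{\boldsymbol\nu})^T(\mathbf G\hat{\boldsymbol\Sigma}\mathbf G^T)^{-1}\mathbf G\hat{\boldsymbol\nu}$ exceeds the $\chi_m^2$ quantile.

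The wavelet version of this test has exact asymptotic level at every field satisfying **(C1)**. Its power tends to one against every Gaussian field with stationary increments for which $\mathbf G\boldsymbol\nu\ne\mathbf 0$, all $\nu_j$ are positive and the $c_{jj}(k)$ decay at some polynomial rate (Appendix A.6).

Corollary 3.2 also applies to the GMWM with a fixed positive definite weighting matrix. Suppose that the parameter set is compact and the model $\boldsymbol\nu(\boldsymbol\theta)$ is $C^3$ with a full-rank derivative. Suppose also that the population criterion has a unique minimizer, which is interior and has a nonsingular Hessian. The implicit function theorem then makes the estimator a $C^2$ function of $\hat{\boldsymbol\nu}$ with a full-rank derivative. The resulting confidence regions for this minimizer remain valid when the parametric model is wrong.

## 4. Examples

**Example 4.1 (random wave).** Let $\mu^*$ be the uniform probability on the unit sphere. By (A.4) and Lemma A.4, $\sum_kw(k)c_{jj}(k)^2$ is of exact order $K$, so **(S2)** fails at every scale while Theorems 3.1 and 3.2 apply.

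The usual estimator of this sum is $(2N^2)^{-1}\int|d_{j,0}|^4d\ell$. By Appendix A.4 it equals $\sum_kw(k)^2c_{jj}(k)^2+o_p(K)$. Lags with $|k|_\infty\le\eta K$ contribute only $O(\eta K)$, and $w\le1-\eta$ at all other lags. Hence the usual estimator is too small by a factor bounded away from one, and the corresponding intervals undercover.

**Example 4.2 (isotropy must hold off the lattice).** On $\mathbb Z^D$, consider the Gaussian field with covariance

$$(-1)^{|k|^2}(1+|k|^2)^{-(D-1)/4}.$$

It is a Cauchy-type field multiplied by the checkerboard $(-1)^{k_1+\dots+k_D}$. Its covariance depends only on Euclidean distance and decays as fast as that of the random wave.

At the first Haar scale, after removing the checkerboard signs, the coefficients have positive covariances of order $(1+|k|)^{-(D-1)/2}$. The operator and Hilbert–Schmidt norms of their covariance matrix are then both of order $K^{(D+1)/2}$. By fact **(F1)** in Appendix A.1, $\tilde\nu_j^2$ is not asymptotically normal. Thus Theorem 3.1 does not follow from lattice symmetry and covariance decay. It also fails for $D=1$, where a Gaussian sinusoid is isotropic and $\tilde\nu_j^2$ is inconsistent.

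Finally, the logarithm in (3.2) cannot be replaced by a power. The reason is aliasing, as the construction in Appendix A.7 shows.

**Proposition 4.1.** *Let $D=2$ and use the Haar wavelet. For each large integer $T$ there are a field satisfying **(C1)**, a scale $j$ and a window $K=TL$ such that $\nu_j^2[T/K]=0$ and the left side of (3.2) is at least $c(\log T)^{-3/2}$, where $c>0$ does not depend on $T$.*

## 5. Conclusion

For Gaussian fields in dimension at least two, isotropy alone gives joint normality and valid studentization of the estimated WV at fixed scales. In particular, a test of isotropy need not include weak dependence in its null hypothesis. At growing scales, normality of the standard estimator is decided by condition (3.3).

Some limitations remain. The exponents in our normal approximations are not claimed to be optimal. Studentization is proved for fixed scales, and the level of the test is pointwise in the field. The estimator (3.1) is built from the raw coefficients, so it is not itself resistant to outliers.

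## Appendix A: Proofs

### A.1. Preliminaries

The constants $c,C>0$ may change from line to line. They never depend on $K$ or on the unit vector $a\in\mathbb R^J$ used below.

Put $\delta=1/K$ and $\mathbb T=\mathbb R^D/2\pi\mathbb Z^D$, with distance $|\cdot|_{\mathbb T}$. *Wrapping* a measure means taking its image on $\mathbb T$. Balls $B(x,r)$ are closed. For a finite measure $F$ on $\mathbb T$, let $M(F)=\sup_xF(B(x,\delta))$. The same notation is used for measures on $\mathbb R^D$ after wrapping.

We use the Fejér and Poisson kernels

$$\mathrm{Fe}(y)=\sum_kw(k)e^{\mathrm ik\cdot y},\qquad\Phi(y)=\prod_dP(y_d),\qquad P(t)=\sum_{n\in\mathbb Z}e^{-\delta|n|}e^{\mathrm int}.$$

For $|t|\le\pi$ we have $P(t)\asymp\delta/(\delta^2+t^2)$. Moreover $0\le\mathrm{Fe}\le C\Phi$, and $\mathrm{Fe}\ge cN$ on $B(0,2\delta)$.

**Lemma A.1.** *Let $\mathbf S$ be the covariance matrix on $\mathcal K$ of a stationary field with spectral measure $F$ on $\mathbb T$. With constants depending only on $D$, we have $\sup\Phi*F\le CNM(F)$, $\|\mathbf S\|\asymp NM(F)$, and*

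$$\|\mathbf S\|_{HS}^2=N\iint\mathrm{Fe}(\lambda-\lambda')\,dF\,dF\ge cN^2\,(F\otimes F)\{|\lambda-\lambda'|_{\mathbb T}\le2\delta\}.$$

*Proof.* The first bound follows by cutting $\mathbb T$ into cubes of diameter of order $\delta$. A trigonometric polynomial $u$ with frequencies in $\mathcal K$ is reproduced by a de la Vallée Poussin kernel, whose modulus is at most $C\Phi$. By Cauchy–Schwarz, $|u|^2\le C\,\Phi*|u|^2$. Hence $\int|u|^2dF\le CNM(F)\int|u|^2d\ell$, which bounds $\|\mathbf S\|$ from above. Both lower bounds follow from the lower bound on $\mathrm{Fe}$, the first by testing $\mathbf S$ on $(e^{\mathrm ik\cdot x})_k$. □

We use two facts from Nourdin and Peccati (2012, Theorems 5.2.6, 5.2.7 and 6.3.1).

**(F1)** Consider a standardized Gaussian quadratic form $\sum_i\xi_i(Z_i^2-1)$ with independent standard normal $Z_i$, and let $\beta=\max|\xi_i|/(\sum\xi_i^2)^{1/2}$. Its fourth cumulant lies between $12\beta^4$ and $12\beta^2$, and its total variation distance to $Z$ is at most $C\beta$. A sequence of such forms converges to $Z$ in distribution if and only if $\beta\to0$.

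**(F2)** Consider a sequence of unit-variance sums $\sum_{q\ge2}I_q(f_q)$ of multiple Wiener integrals. It converges to $Z$ in distribution if each contraction $f_q\otimes_rf_q$, $1\le r<q$, tends to zero and the variance of $\sum_{q>Q}I_q(f_q)$ tends to zero as $Q\to\infty$, uniformly along the sequence.

**Lemma A.2.** *Let $(Z_k)$ be a stationary standard Gaussian field with correlations $r(k)$, possibly depending on $K$. Assume **(C3)** and $\varrho^2\equiv N^{-1}\sum_kw(k)r(k)^2\to0$. Then $\Psi(u)=N^{-1}\sum_{k\in\mathcal K}\psi(Z_k/\sqrt u)$ has roots $\hat u\xrightarrow{\mathcal P}1$, and all such roots satisfy $\hat u-1=\Psi(1)+O_p(\varrho^2)$.*

*Proof.* The Hermite expansion shows that the average over $\mathcal K$ of an even function $\varphi(Z_k)$ has variance at most $\varrho^2\operatorname{var}\varphi(Z)$. The function $\bar\Psi=\mathbb E\Psi$ is smooth, with $\bar\Psi(1)=0$ and $\bar\Psi'(1)=-1$. Hence $\Psi$ changes sign in any fixed neighborhood of 1 with probability tending to one, which gives the roots.

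Let $Y(t)=\int_{1-t}^{1+t}|\Psi'-\bar\Psi'|$ for $t\le1/2$. Since $r\psi'(r)$ is even, $\mathbb EY(t)\le Ct\varrho$. A root satisfies $|\Psi(1)+\bar\Psi(\hat u)|\le Y(|\hat u-1|)$. Bounding the right side by $Y(1/2)$ gives $\hat u-1=O_p(\varrho)$. Substituting this back gives the expansion. □

### A.2. Spheres on the torus

Let $\sigma_\rho$ be the uniform probability on the sphere $|\lambda|=\rho$. Every rotation-invariant measure is a mixture of the $\sigma_\rho$. The Fourier transform $\hat\sigma$ of $\sigma_1$ and each of its derivatives are $O((1+|x|)^{-(D-1)/2})$ (Stein, 1993, Chapter VIII). For a unit vector $a$, put

$$A(\lambda,\lambda')=\sum_ja_jH_j(\lambda)\overline{H_j(\lambda')},\qquad A(\lambda)=A(\lambda,\lambda).$$

**Lemma A.3.**

1. *For all $y\in\mathbb R^D$, $\ \sigma_\rho(B(y,\delta))\le C\min\{1,(\delta/\rho)^{D-1}\}$.*
2. *If $\rho\ge R\ge1$ and $2\delta\le R^{-1/3}$, then $M(\sigma_\rho)\le C\delta^{D-1}R^{-1/3}$.*
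3. *Under **(C2)** there is $n_0$, depending only on the filters, such that $\int A(\lambda)^2d\sigma_\rho\ge c\min(1,\rho)^{n_0}$ for all $\rho>0$.*

*Proof.* Part 1 is elementary. Part 2 is the classical smoothing argument for counting lattice points near a sphere. Put $s=R^{-1/3}$. If the sphere meets $B(y,\delta)$, then $\sigma_\rho(B(y,s))\ge c(s/\rho)^{D-1}$. Summing over the lifts $y$ of $x\in\mathbb T$, the wrapped mass of $B(x,\delta)$ is at most $C(\delta/s)^{D-1}$ times that of $B(x,s)$. A Fejér kernel of order $\lfloor1/s\rfloor$ bounds the latter by

$$Cs^D\sum_{|k|_\infty\le1/s}|\hat\sigma(\rho k)|\le Cs^D\big(1+\rho^{-(D-1)/2}s^{-(D+1)/2}\big).$$

Hence $M(\sigma_\rho)\le C\delta^{D-1}\{s+(\rho s)^{-(D-1)/2}\}\le C\delta^{D-1}R^{-1/3}$.

For Part 3, we first show that a nonzero trigonometric polynomial $\sum_kp_ke^{\mathrm ik\cdot\lambda}$ cannot vanish on a sphere. Choose orthonormal $u,v$ such that the numbers $k\cdot v$ with $p_k\ne0$ are distinct. If the polynomial vanishes at $\rho(u\cos t+v\sin t)$ for real $t$, it does so for complex $t$. At $t=-\mathrm ix$ its terms have moduli $|p_k|\exp(\rho\,k\cdot v\sinh x)$. One of these dominates as $x\to\infty$, which is a contradiction.

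The Gram matrix of the $|H_j|^2$ in $L^2(\sigma_\rho)$ is therefore positive definite for every $\rho>0$. As $\rho\to\infty$ it converges to the positive definite Gram matrix in $L^2(\ell)$. It is bounded and analytic in $\rho\in\mathbb R$, so its determinant vanishes to a finite order $n_0$ at $\rho=0$. The bound on its smallest eigenvalue follows. □

In particular, $\nu_j^2>0$ under **(C1)** and **(C2)**.

**Lemma A.4.** *Under **(C1)** and **(C2)**, $\ |c_{jj'}(k)|\le C(1+|k|)^{-(D-1)/2}$.*

*Proof.* Write $H_j\overline{H_{j'}}=\sum_lp_le^{\mathrm il\cdot\lambda}$. The sphere of radius $\rho$ contributes $\sum_lp_l\hat\sigma(\rho(k+l))$ to (2.2), which obeys the bound if $\rho\ge1$. The moments of $(p_l)$ of order below $2p$ vanish. For $\rho\le1$, Taylor's formula therefore bounds the contribution by

$$C\rho^{2p}(1+\rho|k|)^{-(D-1)/2}\le C\rho^{2p-(D-1)/2}(1+|k|)^{-(D-1)/2}.$$

This is integrable by **(C2)**. The nugget affects only finitely many lags. □

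Let $\bar F$ be the wrapping of $\min(1,|\lambda|)^{2p}\mu+\tau^2\ell$. Up to a constant, it dominates the spectral measure of each $W_j$. Put $\Lambda=NM(\bar F)$. By Lemma A.1, the covariance matrix of $(W_{j,k})_{j\le J,\,k\in\mathcal K}$ has norm at most $C\Lambda$.

With $\gamma_a(k)=\sum_{j,j'}a_ja_{j'}c_{jj'}(k)^2$, define

$$V_K(a)=\frac1{2N}\operatorname{var}\sum_{k\in\mathcal K}\sum_ja_jW_{j,k}^2=\sum_kw(k)\gamma_a(k)=\iint\mathrm{Fe}(\lambda-\lambda')|A(\lambda,\lambda')|^2d\mu^*d\mu^*, \tag{A.1}$$

and let $V_K=\min_aV_K(a)$. The following estimate is the core of the paper. It says that the largest eigenvalue is negligible compared with the standard deviation of every contrast.

**Proposition A.1.** *Under **(C1)** and **(C2)**, there is $\kappa>0$, depending only on $D$, $\epsilon$ and the filters, such that for large $K$*

$$V_K\ge c\qquad\text{and}\qquad\Lambda\le CK^{-\kappa}(NV_K)^{1/2}. \tag{A.2}$$

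*Proof.* The last integrand in (A.1) is nonnegative, so we may restrict the integral at will. We also have

$$|A(\lambda,\lambda')-A(\lambda)|\le C|\lambda-\lambda'|_{\mathbb T}. \tag{A.3}$$

Let $\mu_0=\tau^2\ell$ if $\tau>0$. Otherwise let $\mu_0$ be the restriction of $\mu$ to a compact annulus of positive mass. Linear independence and Lemma A.3 give $\int A^2d\mu_0\ge c$. Since $A$ is bounded, there is $t>0$ with $\mu_0\{|A|\ge t\}\ge t$ for all $a$. Cut $\mathbb T$ into at most $CN$ cubes of diameter at most $\delta$, and keep in (A.1) only the pairs in $\{|A|\ge t\}$ which wrap into the same cube. Cauchy–Schwarz gives $V_K(a)\ge cN\,(t/2)^2\,t^2/(CN)$, which is the first claim.

For the second claim, let $R=K^\theta$ with $\theta=1/(6D+2n_0)$. We bound four contributions to $M(\bar F)$, using $D-1\ge D/2$.

*The nugget* contributes at most $C\delta^D$.

*Radii at most $1/R$.* By Part 1 of Lemma A.3 and **(C2)**, these contribute at most
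$$C\delta^{D/2}\int_{|\lambda|\le1/R}|\lambda|^{2p-D/2}d\mu\le C\delta^{D/2}R^{-\epsilon}.$$

*Radii above $R$.* By Part 2, these contribute at most $C\delta^{D/2}R^{-1/3}$.

*Radii in $(1/R,R]$.* Let $\mu_1$ be this part of $\mu$, not wrapped. Put
$$m_1=\sup_y\mu_1(B(y,\delta)),\qquad E=(\mu_1\otimes\mu_1)\{|\lambda-\lambda'|\le2\delta\}.$$
At most $CR^D$ lifts of a ball meet the support of $\mu_1$, so the contribution is at most $CR^Dm_1$. A ball of positive mass has its center at distance at least $1/(2R)$ from the origin. It therefore has $c(K/R)^{D-1}$ disjoint rotated copies, all of the same mass, and $E\ge c(K/R)^{D-1}m_1^2$.

The measure $\mu_1(B(\lambda,2\delta))\,\mu_1(d\lambda)$ is rotation-invariant and has mass $E$. By (A.3) and Part 3,

$$V_K(a)\ge cN\iint_{|\lambda-\lambda'|\le2\delta}\big(\tfrac12A(\lambda)^2-C\delta^2\big)\,d\mu_1d\mu_1\ge cNR^{-n_0}E. \tag{A.4}$$

Combining these bounds gives $N(R^Dm_1)^2\le CR^{3D+n_0}K^{-1}V_K=CK^{-1/2}V_K$.

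Since $V_K\ge c$, the four bounds yield $NM(\bar F)^2\le CK^{-2\kappa}V_K$ with $\kappa=\theta\min(\epsilon,1/3)$. □

By Lemma A.1 we also have

$$\sum_kw(k)c_{jj'}(k)^2\le C\iint\mathrm{Fe}\,d\bar F\,d\bar F\le C\Lambda. \tag{A.5}$$

### A.3. Joint asymptotic normality

*Proof of Theorem 3.1.* Expand $\psi=\sum_q\alpha_q\mathrm{He}_q$ in Hermite polynomials, where $q=2,4,\dots$ and $\alpha_2=1$. Write $W_{j,k}/\nu_j=I_1(v_{j,k})$ for unit vectors $v_{j,k}$ of a Hilbert space $\mathcal H$. Then

$$Na^T\mathbf U=\sum_qI_q(f_q),\qquad f_q=\alpha_q\sum_ja_j\nu_j^2\sum_{k\in\mathcal K}v_{j,k}^{\otimes q}.$$

Let $s^2$ be its variance. The term $q=2$ gives $s^2\ge2NV_K(a)$, so $\lambda_{\min}(\boldsymbol\Sigma_K)\ge2V_K/N\ge c/N$. Since $\psi$ is even, $\|\boldsymbol\Sigma_K\|\le CN^{-1}\max_j\sum_kw(k)c_{jj}(k)^2$, which is at most $CK^{1-D}$ by Lemma A.4. By (A.5) and (A.2), we also have

$$\|\boldsymbol\Sigma_K\|\le C\Lambda/N\le CK^{-\kappa}\lambda_{\min}(\boldsymbol\Sigma_K)^{1/2}. \tag{A.6}$$

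Let $\mathbf R_j$ be the correlation matrix of $(W_{j,k})_{k\in\mathcal K}$, and let $\circ$ denote entrywise powers. As an operator from $\mathcal H^{\otimes r}$ to $\mathcal H^{\otimes(q-r)}$, the tensor $\sum_kv_{j,k}^{\otimes q}$ has norm at most

$$\|\mathbf R_j^{\circ r}\|^{1/2}\|\mathbf R_j^{\circ(q-r)}\|^{1/2}\le\|\mathbf R_j\|\le C\Lambda,$$

by Schur's inequality for positive semidefinite matrices. Hence

$$\|f_q\otimes_rf_q\|\le C_q\Lambda\|f_q\|\le C_qK^{-\kappa}s^2.$$

Lemma A.4 gives $\sum_kc_{jj}(k)^6<\infty$, because $3(D-1)>D$. For $Q\ge4$, the terms with $q>Q$ therefore have variance at most $CN\sum_{q>Q}\alpha_q^2q!$, while $s^2\ge cN$.

By **(F2)**, $Na^T\mathbf U/s\xrightarrow{\mathcal D}Z$ along any sequence of unit vectors $a=a_K$. Taking $a_K$ proportional to $\boldsymbol\Sigma_K^{-1/2}\mathbf s$ and using the Cramér–Wold device gives $\boldsymbol\Sigma_K^{-1/2}\mathbf U\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\mathbf I_J)$.

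Lemma A.2 and (A.5) give $\hat{\boldsymbol\nu}-\boldsymbol\nu=\mathbf U+O_p(\Lambda/N)$, and this remainder is negligible by (A.6). For the standard estimator only $q=2$ is present and $\beta\le CK^{-\kappa}$, so **(F1)** gives the rate. □

### A.4. Consistency of the covariance estimator

*Proof of Theorem 3.2.* Put $c_a(k)=\sum_ja_jc_{jj}(k)$.

*Step 1: cross-covariances can be replaced by autocovariances.* Let $u(k)=\prod_d(1-|k_d|/K_d)_+^q$, with $q\in\{1,2\}$ and integers $K_d\in[K/2,2K]$. We claim that

$$\Big|\sum_ku(k)\{\gamma_a(k)-c_a(k)^2\}\Big|\le CK^{-\epsilon}. \tag{A.7}$$

Two summations by parts in each coordinate bound the Fourier transform of $u$ by $C\Phi$. The left side is thus at most

$$C\iint\Phi(\lambda-\lambda')\,\big||A(\lambda,\lambda')|^2-A(\lambda)A(\lambda')\big|\,d\mu^*d\mu^*.$$

By Lagrange's identity,

$$|A(\lambda,\lambda')|^2-A(\lambda)A(\lambda')=-\sum_{j<j'}a_ja_{j'}\big|H_j(\lambda)H_{j'}(\lambda')-H_{j'}(\lambda)H_j(\lambda')\big|^2.$$

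If $|\lambda'|_{\mathbb T}\le|\lambda|_{\mathbb T}$, the mean value theorem bounds each determinant on the right by $C|\lambda-\lambda'|_{\mathbb T}|\lambda|_{\mathbb T}^{p-1}|\lambda'|_{\mathbb T}^p$. In all cases its square is therefore at most $C|\lambda-\lambda'|_{\mathbb T}^2(|\lambda|_{\mathbb T}|\lambda'|_{\mathbb T})^{2p-1}$.

Let $\mu'=\min(1,|\lambda|)^{2p-1}\mu+\tau^2\ell$, which is finite. Since $t^2P(t)\le C\delta$ on $[-\pi,\pi]$, the left side of (A.7) is at most

$$C\delta\sum_d\iint\prod_{d'\ne d}P(\lambda_{d'}-\lambda'_{d'})\,d\mu'd\mu'=C\delta\sum_d\sum_{k:\,k_d=0}e^{-\delta|k|_1}|\hat\mu'(k)|^2.$$

We have $|\hat\sigma(x)|\le C|x|^{-(D/2-1+\epsilon)}$ because $\epsilon\le1/2$. With **(C2)** this gives $|\hat\mu'(k)|\le C|k|^{-(D/2-1+\epsilon)}$ for $k\neq0$. The display is then $O(K^{-2\epsilon}\log K)$, which proves (A.7).

Splitting a cube into $2^D$ smaller ones shows that $V_{2K}(a)\le2^DV_K(a)$. Applying (A.7) with $K_d=2K$, and then with a window of side $T\le K$, we obtain

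$$\sum_{|k|_\infty\le K}c_a(k)^2\le CV_K(a),\qquad V_T\le CV_K\quad(2\le T\le K). \tag{A.8}$$

*Step 2: the mean.* Let $I_e=\sum_ja_j|d_{j,e}|^2$, $Q_e=\int I_e^2d\ell$ and $N_e(k)=\prod_d(K-e_d\Delta-|k_d|)_+$. The formulas of Isserlis and Parseval give

$$\mathbb EQ_e=\sum_kN_e(k)^2\{c_a(k)^2+\gamma_a(k)\}+\sum_{j,j'}a_ja_{j'}\int|\mathbb E\,d_{j,e}d_{j',e}|^2d\ell.$$

Let $\mathrm{Di}(y)=\sum_{k\in\mathcal K_e}e^{\mathrm ik\cdot y}$, so that $|\mathrm{Di}(y)|\le CN\prod_d(1+K|y_d|_{\mathbb T})^{-1}$. The self-convolution of $(1+|n|)^{-1}$ is $O((1+|n|)^{-3/4})$. Cutting $\mathbb T$ into cubes of side of order $\delta$ therefore gives

$$|\mathbb E\,d_{j,e}(\lambda)d_{j',e}(\lambda)|\le C\int|\mathrm{Di}(\lambda+y)\mathrm{Di}(\lambda-y)|\,\bar F(dy)\le CN\Lambda\prod_d(1+K|2\lambda_d|_{\mathbb T})^{-3/4}.$$

The last term in $\mathbb EQ_e$ is thus $O(N\Lambda^2)$. By (A.2) and (A.7),

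$$\mathbb EQ_e=2\sum_kN_e(k)^2c_a(k)^2+O\big(N^2K^{-\kappa}V_K(a)\big). \tag{A.9}$$

For $x\ge0$, the number $\{x^2-(x-\Delta)_+^2\}/(2\Delta)$ lies within $\Delta/2$ of $x$. Therefore

$$\frac1{N(2\Delta)^D}\sum_e(-1)^{|e|}N_e(k)^2=w(k)+O(1/\log K)\,1_{\{|k|_\infty\le K\}}.$$

Together with (A.7) to (A.9), this gives $\mathbb E\,a^T\hat{\mathbf V}a=V_K(a)\{1+O(1/\log K)\}$.

*Step 3: the variance.* We have $\partial Q_e/\partial W_{j,k}=4a_j\operatorname{Re}\int I_e\,\overline{d_{j,e}}\,e^{\mathrm ik\cdot\lambda}d\ell$ for $k\in\mathcal K_e$. The Gaussian Poincaré inequality and Bessel's inequality give

$$\operatorname{var}Q_e\le C\Lambda\sum_j\int\mathbb E\big[I_e^2|d_{j,e}|^2\big]d\ell.$$

By Cauchy–Schwarz and the equivalence of moments of Gaussian polynomials of bounded degree, the expectation is at most $C\,\mathbb EI_e^2\,\mathbb E|d_{j,e}|^2\le CN\Lambda\,\mathbb EI_e^2$. By (A.8) and (A.9), $\mathbb EQ_e\le CN^2V_K(a)$. Hence

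$$\operatorname{var}Q_e\le CN^3\Lambda^2V_K(a)\le CN^4K^{-2\kappa}V_K(a)^2.$$

Since $N\Delta^D\ge N^2/(\log K)^D$, we conclude that $\mathbb E|a^T\hat{\mathbf V}a-V_K(a)|=o(V_K(a))$ uniformly in $a$.

*Step 4: the remaining Hermite terms.* With $r_{jj'}=c_{jj'}/(\nu_j\nu_{j'})$,

$$Na^T\boldsymbol\Sigma_Ka=2V_K(a)+\sum_{j,j'}a_ja_{j'}\nu_j^2\nu_{j'}^2\sum_kw(k)\Gamma(r_{jj'}(k)).$$

Here $\Gamma(r)=\sum_{q\ge4}\alpha_q^2q!\,r^q$ satisfies $0\le\Gamma(r)\le Cr^4$, and it is Lipschitz on $[-1,1]$ because $\mathbb E\psi'(Z)^2<\infty$. For $\lfloor\log K\rfloor\le T\le K$, apply Lemma A.4, then (A.5) and (A.2) with a window of side $4T$, and finally (A.8):

$$\sum_{T<|k|_\infty\le2T}c_{jj'}(k)^4\le CT^{-(D-1)}\,T^{D/2-\kappa}\,V_{4T}^{1/2}\le CT^{-\kappa}V_K.$$

Summing dyadically, the lags omitted from (3.1) contribute $o(V_K)$. At each retained lag, Lemma A.4 shows that the sample cross-covariance has $L^2$ error $O(K^{-1/2})$. There are $O((\log K)^D)$ such lags, and $w(k)=1+O(\log K/K)$ at each. Their total error is therefore $o_p(1)$.

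We have shown that $a^T\hat{\boldsymbol\Sigma}a/a^T\boldsymbol\Sigma_Ka\xrightarrow{\mathcal P}1$ along every sequence $a=a_K$. Apply this to the columns of $\boldsymbol\Sigma_K^{-1/2}$ and to their pairwise sums, and polarize. □

### A.5. Growing scales

*Proof of Theorem 3.3.* In the proof of (3.2), constants depend only on $D$ and the wavelet. Let $F$ be the spectral measure of $W_j$ and $\mathbf S$ its covariance matrix. Then $s_j=\sqrt2\|\mathbf S\|_{HS}/N$, and Lemma A.1 gives

$$\beta=\|\mathbf S\|/\|\mathbf S\|_{HS}\asymp M(F)/s_j. \tag{A.10}$$

*Step 1: the gain is locally polynomial.* For the Daubechies wavelet with $n$ vanishing moments, the squared gains of the scaling and wavelet filters are $\cos^{2n}(y/2)$ and $\sin^{2n}(y/2)$ times strictly positive trigonometric polynomials (Percival and Walden, 2000, Section 4.8). Multiplying these along the cascade, the squared gain at level $i$ is

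$$\Big(\frac{\sin^4(2^{i-2}y)}{4^{i-1}\sin^2(y/2)}\Big)^ne^{\varphi_i(y)},\qquad|\varphi_i'|\le C2^i.$$

Consider an interval of length $2^{1-i}$. On it, $e^{\varphi_i}$ is comparable to a constant, and the modulus of each sine is comparable to a multiple of the distance to its zero nearest the midpoint. The zero of the denominator is also a zero of the numerator. Either it is the nearest one, and it cancels, or the distance to it is comparable to a constant on the interval. Hence, on every ball of radius $1/L$, the function $|H_j|^2$ is comparable to a nonnegative polynomial of degree at most $4nD$.

*Step 2: mass at a point forces mass around it.* Let $t=T/K$, and let $F_1$ be the part of $F$ which comes from the nugget and from radii $\rho>t$. For $4\delta\le s\le t/8$, put $\mathcal A_s=\{\lambda:s\le|\lambda-x|_{\mathbb T}<4s\}$. We claim that

$$F_1(\mathcal A_s)\ge c\,(s/\delta)^{D-1}F_1(B(x,\delta)). \tag{A.11}$$

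It suffices to prove this for one sphere and one lift $y$ of $x$, with $|H_j|^2$ replaced by the polynomial $p_0$ of Step 1. We may assume that the sphere meets $B(y,\delta)$ at a point $y_0$. Use stereographic coordinates $u\in\mathbb R^{D-1}$ on the tangent plane at $y_0$, so that the distance to $y_0$ is $|u|(1+|u|^2/4\rho^2)^{-1/2}$.

On $|u|\le4s$ the Jacobian is comparable to one, and $p_0$ is comparable to a nonnegative polynomial in $u$ of degree at most $8nD$. This region covers the part of the sphere in $B(y,\delta)$, and the ring $5s/2\le|u|\le3s$ is mapped into $\mathcal A_s$. All norms on polynomials of bounded degree are equivalent. After rescaling by $s$, the average of $p_0$ on the ring is therefore at least $c$ times its supremum on $|u|\le4s$. With Part 1 of Lemma A.3 this proves (A.11). For the nugget, the same argument in $\mathbb R^D$ gives the better exponent $D$.

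*Step 3: summing over annuli.* The ball $B(x,\delta)$ and the annuli with $s=4^i\delta\le t/8$, $i\ge1$, are disjoint. The $i$th annulus can be cut into $C4^{iD}$ sets of diameter at most $2\delta$. By Lemma A.1, Cauchy–Schwarz and (A.11),

$$s_j^2\ge c\,F_1(B(x,\delta))^2\Big(1+\sum_{i\ge1,\ 4^i\le T/8}4^{i(D-2)}\Big)\ge c\,\frac{F_1(B(x,\delta))^2}{\omega(T)^2}.$$

In the plane, this is the logarithmic count familiar from Córdoba (1977). It follows that $M(F)\le C\omega(T)s_j+\nu_j^2[t]$, and (A.10) with **(F1)** proves (3.2).

If (3.3) holds, letting $K\to\infty$ and then $T\to\infty$ gives $\beta\to0$. Conversely, asymptotic normality implies $\beta\to0$ by **(F1)**. Since $\nu_j^2[T/K]\le CT^DM(F)$, this gives (3.3).

For M-estimators, repeat Appendix A.3 with a single scale. The normalized contractions are at most $C_q\beta$. The relative variance of the terms $q>Q$ is at most $\frac12\sum_{q>Q}\alpha_q^2q!$. Finally, $\|\mathbf S\|_{HS}^2\le\|\mathbf S\|\operatorname{tr}\mathbf S$ gives $\varrho\le\beta$, so Lemma A.2 applies, and its remainder is $o_p(\varrho)$. □

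*Proof of Corollary 3.1.* The coordinate marginals of the measure $\mu_0$ in Proposition A.1 are absolutely continuous and compactly supported. Hence $\mu_0\{|\sin(2^{i-2}\lambda_d)|\le\eta\}\to0$ as $\eta\to0$, uniformly in $i\ge1$. The formula for the Haar gain then gives $\nu_j^2\ge cL^{-2D}$, and so $s_j\ge cL^{-2D}K^{-D/2}$.

The same formula gives $|H_j(\lambda)|^2\le L^{2D}|\lambda|^{2D}$, so $\nu_j^2[t]\le CL^{2D}t^{2D-2}$. Thus

$$\nu_j^2[T/K]/s_j\le CL^{4D}T^{2D-2}K^{2-3D/2}.$$

Taking $T$ to be a small power of $K$, we get $\beta\le C(\log K)^{-1/2}$ uniformly over the $J\le C(\log K)^D$ scales. Theorem 3.1 of Koike (2019) gives the stated approximation for $J$ standardized Gaussian quadratic forms whenever their largest fourth cumulant is $o((\log J)^{-6})$. By **(F1)**, this holds here. □

### A.6. Shot noise and Wald statistics

*Proof of Proposition 3.1.* The field has the covariance of an isotropic Gaussian field, so (A.2) applies to its covariances. Let $g_j=\sum_lh_{j,l}g(\cdot-l)$ and

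$$f(y,y')=\sum_ja_j\sum_{k\in\mathcal K}g_j(k-y)g_j(k-y'),\qquad f_0(y)=f(y,y).$$

The product formula for compensated Poisson integrals gives $Na^T(\tilde{\boldsymbol\nu}-\boldsymbol\nu)=I_2(f)+I_1(f_0)$. Its variance is $s^2=2\|f\|^2+\|f_0\|^2$, where $\|f\|^2=NV_K(a)$.

We use Theorems 2 and 3 of Peccati and Taqqu (2008). For kernels normalized to give unit variances, they state that $I_2(f)$ and $I_1(f_0)$ converge to independent standard normals if $(\int f(\cdot,y')^4dy')^{1/2}$ is integrable and the following four quantities tend to zero:

$$\Big\|\int f(\cdot,y)f(y,\cdot)\,dy\Big\|,\qquad\Big\|\int f(\cdot,y')^2dy'\Big\|,\qquad\iint f^4,\qquad\int|f_0|^3.$$

Put $G(y)=\sum_j\sum_{k\in\mathcal K}g_j(k-y)^2$, so that $G\le C$ and $\int G\le CN$. The operator with kernel $f$ has norm at most $C\Lambda$. Moreover $f(y,y')^2\le G(y)G(y')$ and $\int f(y,y')^2dy'\le C\Lambda G(y)$, which gives the integrability condition.

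Before normalization, the four quantities are at most $C\Lambda s$, $C\Lambda N^{1/2}$, $Cs^2$ and $CN$. By (A.2), these are $o(s^2)$, $o(s^2)$, $o(s^4)$ and $o(s^3)$. Pass to subsequences along which $\|f\|/s$ converges, and discard either integral if its variance is $o(s^2)$. This gives normality along any sequence $a_K$, and the Cramér–Wold device concludes. □

*Proof of Corollary 3.2.* Let $\mathbf G=\phi'(\boldsymbol\nu)$. Both $\phi(\hat{\boldsymbol\nu})-\phi(\boldsymbol\nu)-\mathbf G(\hat{\boldsymbol\nu}-\boldsymbol\nu)$ and $(\hat{\mathbf G}-\mathbf G)\boldsymbol\Sigma_K^{1/2}$ are $O_p(\|\boldsymbol\Sigma_K\|)$. By (A.6), they are $o_p(\lambda_{\min}(\mathbf G\boldsymbol\Sigma_K\mathbf G^T)^{1/2})$. The result follows from Theorems 3.1 and 3.2. □

Under the alternatives in Section 3.2, Lemma A.2 still gives consistent roots. We also have

$$\mathbb E\int|d_{j,e}|^4d\ell\le3N^2\sum_{|k|_\infty\le K}c_{jj}(k)^2\le CN^3K^{-\eta}$$

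for some $\eta>0$. Hence $\hat{\boldsymbol\Sigma}\xrightarrow{\mathcal P}\mathbf 0$, and the test rejects with probability tending to one.

### A.7. The logarithmic rate in the plane

*Proof of Proposition 4.1.* The arguments of the Gaussian primes are equidistributed (Hecke, 1920). We can therefore choose $n_1,\dots,n_T\in\mathbb Z^2$ whose squared lengths are distinct odd primes and whose directions are $1/T$-separated modulo $\pi$.

Let $y_0=(2\pi,2\pi)$, $j=(i,i)$, $L=2^i$ and $K=TL$. Let $\mu^*=\mu$ be $L$ times arc length on the circles of radii $|2\pi n_m+y_0/L|$, $m\le T$. For large $L$ we have $\nu_j^2[T/K]=0$.

Fix $T$, let $L\to\infty$, and write $\lambda=2\pi n+y/L$. For bounded $y$, such a point can lie on the $m$th circle only if $|n|=|n_m|$. Since $|n_m|^2$ is prime, $n=On_m$ for one of the eight symmetries $O$ of the square. The corresponding arc converges to the line through $Oy_0$ perpendicular to $On_m$.

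In the variable $y$, the function $|H_j|^2$ is at most $C(1+|y|)^{-2}$. It converges locally uniformly to $\prod_d16\sin^4(y_d/4)/y_d^2$, which is positive at $y_0$. The arcs have total length at most $C_TY$ in $\{|y|\le Y\}$, so the rescaled spectral measures are tight. They converge weakly to a measure $F_\infty$, namely arc length on these $8T$ lines weighted by the limiting gain.

Since $T$ lines pass through $y_0$, the open ball of radius $1/T$ around $y_0$ has $F_\infty$-mass at least $c$. A square of side $1/T$ at distance $r$ from $Oy_0$ meets at most $C\{1+(r+1/T)^{-1}\}$ of the $T$ lines associated with $O$. The squared masses of a grid of such squares therefore sum to at most $C\log T$.

In the limit, $\mathrm{Fe}/N$ is bounded by $C\prod_d(1+T|y_d|)^{-2}$. Young's inequality then gives $\limsup_Ls_j^2\le C\log T$. For $L$ large enough, (A.10) yields $\beta\ge c(\log T)^{-1/2}$.

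The eigenvalues of $\mathbf S$ are nonnegative, so the standardized third moment is at least $c\beta^3$. By (3.2), the sequence indexed by $T$ converges to $Z$. For such a sequence in a fixed Wiener chaos, the total variation distance is at least a constant times the absolute third moment (Nourdin and Peccati, 2015). This proves the claim. □
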